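\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\slr}{\sigma_{\mathrm{LR}}}

\begin{document}
\title{Distribution-Free Segmentation behind a Low-Pass Filter:\\ The Exact Detection Boundary under Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ion channel currents pass through a low-pass filter before they are sampled. This removes the independence on which distribution-free segmentation relies, and the samples do not allow the filter to be inverted. We consider a known filter, of finite length or of all-pole type, and noise built from independent symmetric sources with arbitrary, time-varying laws. We introduce FIBRE (\underline{fi}ltered \underline{b}locks, \underline{r}obust \underline{e}vidence), which controls false change points in finite samples. For every fixed jump size and every L\'evy noise near the change, with the noise elsewhere unrestricted, we determine to first order how many samples are needed on each side of the change. A single, partly non-constructive version of FIBRE attains all of these boundaries. For large jumps in a record of length $n$, the answer is $\kappa^{-1}\log_2 n$, where $\kappa$ is the least density of noise pulses that can imitate a constant. For all-pole filters of order at least two that are sampled fast enough, such as oversampled Bessel filters, we prove $\kappa=1/2$. Such a filter thus exactly doubles the length $\log_2 n$ needed for independent data, whatever its order and bandwidth. For small jumps in nondegenerate Gaussian noise, the parametric constant is recovered. We also show that calibrating sign statistics by filtered Gaussian noise can produce false change points with probability tending to one.
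\end{abstract}

\section{Introduction}

Quantile segmentation \citep{MQS,RNSP,MUSCLE} certifies change points without a noise model, because the signs of independent errors are independent coin flips. In one of its main applications, ion channel recordings, this argument is unavailable. The current is filtered in continuous time and sampled afterwards, so neighbouring errors share their sources. Established methods for such data are calibrated under Gaussian noise \citep{JSMURF,JULES,HILDE}.

\citet{MUSCLE} point out that the noise is typically heterogeneous and non-Gaussian, and that knowing the filter does not determine the dependence of the signs. Their D-MUSCLE takes its critical values from filtered Gaussian noise, and they leave its theory open. This raises a question about all methods: how much evidence for a change can filtered data provide if the noise law is unknown? We answer it to first order for symmetric noise.

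\subsection{Filtered segmentation model}

Time is measured in sampling intervals.

\begin{model}[Filtered segmentation]\label{model}
Let $f:\R\to\R$ be piecewise constant with an unknown finite number $K$ of change points. We observe
\[
Z_i=(\rho*f)(i)+\varepsilon_i,\qquad i=1-p,\dots,n .
\]
The filter $\rho$ is known and of one of two kinds.
\begin{itemize}
\item[(F)] It is bounded, measurable, has integral one and vanishes outside $[0,m]$ for some $m\in\mathbb N$. Here $p=0$.
\item[(P)] It is causal with transfer function $\prod_{j=1}^p(-\lambda_j)/(z-\lambda_j)$, where $p\ge2$. The poles are real or come in conjugate pairs, with $\operatorname{Re}\lambda_j<0$ and $|\operatorname{Im}\lambda_j|<\pi$. Here we put $m=p$.
\end{itemize}
A \emph{basic noise} is a finite sum
\begin{equation}\label{e:basic}
\varepsilon_i=\sum_j X_j\,\rho(i-s_j)+X_i',
\end{equation}
with arbitrary times $s_j\in\R$ and independent symmetric \emph{sources} $X_j,X_i'$. The law of $\varepsilon$ may be any element of the weakly closed convex hull of the laws of basic noises.
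\end{model}

The $X_j$ act before the filter and the $X_i'$ at read-out. No moments or stationarity are assumed. We say that $\varepsilon$ has \emph{independent sources} if it is a weak limit of basic noises. Examples are filtered white noise with any variance profile, symmetric shot noise and symmetric stable noise. Mixtures allow, in addition, random volatility. Case (P) contains the Bessel and Butterworth filters.

Symmetry makes $\rho*f$ a median of the data. It cannot be replaced by a median condition on the sources: variables equal to $0$ or $a$ with probability $1/2$, placed on a fine grid, add up to an arbitrary drift.

\subsection{Imitating a segment}

Suppose that $k$ scaled and shifted copies of $\rho$ add up to a constant on $\ell$ consecutive samples. Noise made of these copies with random signs imitates a segment with probability $2^{-k}$. In a record of length $n$, this happens somewhere unless $k$ is at least about $\log_2n$.

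Without a filter, $k=\ell$. If $\rho$ is positive on $(0,m)$, then $\ell/m$ copies already imitate the \emph{signs} of a segment. For a filter (P) with real poles, one copy does. Imitating the \emph{values} is harder. Each copy has two free parameters, its amplitude and its time, which suggests $k\approx\ell/2$. This count is only a heuristic, and it is false for long moving averages. We prove that it is correct for all-pole filters sampled fast enough, and that no other noise in Model~\ref{model} does better to first order.

\subsection{Our contribution and related work}

FIBRE reports intervals which, with probability at least $1-\alpha$, all contain a change point (Theorem~\ref{t:valid}). Our main results concern the number $\ell$ of samples needed on each side of a change. They are minimax statements: only the noise near the change is restricted.

First, if the jump size $\Delta$ is fixed and the noise near the change is generated by a L\'evy process, the boundary is $\ell\sim\log n/R(\Delta)$, with a rate $R$ given by a variational formula. Above it, FIBRE finds the change without knowing $\Delta$ or the noise law. Below it, no valid test reliably detects that $f$ is non-constant (Theorem~\ref{t:boundary}).

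Second, we evaluate $R$ at both ends (Theorem~\ref{t:limits}). For small jumps in Gaussian noise with positive spectral density it agrees with the parametric rate. For large jumps it tends to $\kappa\log2$, where $\kappa$ depends only on the filter. The latter limit also holds under heterogeneous noise (Theorem~\ref{t:short}).

Third, for filters (P) with $|\operatorname{Im}\lambda_j|\le\pi/(2p-1)$ we prove $\kappa=1/2$ (Theorem~\ref{t:kappa}). The boundary for large jumps is then
\[
\ell\sim2\log_2n ,
\]
however long the memory of the filter. Finally, the Gaussian calibration of D-MUSCLE is not valid in Model~\ref{model} (Proposition~\ref{p:fail}).

The closest results on optimal detection are those of \citet{JW} and \citet{DW}. They combine finite-sample error control for independent data with sharp constants in the Gaussian case. The distribution-free guarantees of \citet{MQS}, \citet{RNSP} and \citet{HR} require independent signs or exchangeable segments. Under dependence, \citet{DEV} calibrate multiscale statistics asymptotically, and \citet{HM} study self-normalised tests under non-stationarity. We know of no earlier distribution-free detection boundary for filtered data.

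Several tools are borrowed. The prewhitening step is standard \citep{UB,BL}, as is the use of sign symmetry \citep{Efron}. The duality between e-variables and information projections is due to \citet{GHK} and \citet{LRR}. Half of Lemma~\ref{l:flat} is a robust form of an argument of \citet{Odlyzko}. The last step of our lower bound is the usual truncated second moment argument \citep{DS}. That one pulse is worth two samples is familiar from Gaussian quadrature for splines \citep{MP,HRS} and from sampling theory \citep{VMB}. Our proof of it adapts the zero count for monosplines \citep{KS} to complex poles and read-out noise.

\subsection{Outline and notation}

Section~\ref{s:method} introduces FIBRE, Section~\ref{s:theory} states its properties, and Section~\ref{s:disc} discusses limitations. All proofs are in the Appendix. We write $\one$ for a vector of ones, $\bar y$ for the mean of the entries of $y$, and $\|y\|$ for the Euclidean norm. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

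\section{Methodology}\label{s:method}

\subsection{Pulses}

Let $\mathsf S$ be the backward shift by one time unit. Put $\A=\prod_j(1-e^{\lambda_j}\mathsf S)/(1-e^{\lambda_j})$ in case (P), and let $\A$ be the identity in case (F). With $B=\A\rho$ and $e=\A\varepsilon$, the transformed data $Y=\A Z$ satisfy
\[
Y_i=(B*f)(i)+e_i,\qquad i=1,\dots,n,\qquad \textstyle\int B=1 .
\]
A \emph{pulse} is the trace of one source in $Y$. It is a real multiple of $(B(i-s))_{i\in\mathbb Z}$ for some $s\in\R$ (an input pulse), or of the image of a unit vector under $\A$ (a read-out pulse).

\begin{definition}[Pulse density]
Restrict all pulses to $\{1,\dots,b\}$. Let $r_b$ be the least $k$ such that $\one\in\R^b$ is a limit of sums of $k$ pulses. Let $\gamma_b>0$ be the distance from $\one$ to the set of sums of $r_b-1$ pulses. The \emph{pulse density} is $\kappa=\sup_b r_b/(b+m)$.
\end{definition}

\begin{lemma}\label{l:pulse}
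In Model~\ref{model} the following hold.
\begin{itemize}
\item[(i)] $B$ vanishes outside $[0,m]$, and every pulse vanishes outside $m+1$ consecutive indices. In case (P), $B$ is continuous on $\R$ and positive on $(0,p)$.
\item[(ii)] If $J$ consists of at least $m$ consecutive indices, the pulses vanishing outside $J$ span $\R^J$.
\item[(iii)] $r_b/b\to\kappa$, and $1/(m+1)\le\kappa\le1$.
\end{itemize}
\end{lemma}

\subsection{Evidence on a block}

Embed $\R^b$ into $[-\infty,\infty]\times(\one^\perp\cup\{\infty\})$ by $y\mapsto(\bar y,y-\bar y\one)$, and let $\Omega_b$ be its closure, a compact metrizable space. Let $\G_b$ be the set of continuous $g:\Omega_b\to(0,\infty)$ such that
\begin{equation}\label{e:bet}
\E\, g\Bigl(\sum_j\sigma_jv_j\Bigr)\le1\quad\text{for all finite lists of pulses $v_j$, restricted to }\{1,\dots,b\}.
\end{equation}
We call functions satisfying \eqref{e:bet} \emph{bets}. By symmetry, the \emph{mean bets} $1+\frac12\tanh(2\lambda\bar y)$, $\lambda\in\R$, lie in $\G_b$. For $b=1$ we also use the discontinuous \emph{sign bets} $1\pm2^{-k}\sgn y$, $k\in\mathbb N$.

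These bets gain at most one bit per block. The next inequality gives almost $r_b$ bits. It says that noise is rarely both flat and far from zero.

\begin{lemma}[Flatness inequality]\label{l:flat}
Put $A_b=(1+4^{r_b}\sqrt b)/\gamma_b$. For every sum $S=\sum_j\sigma_jv_j$ as in \eqref{e:bet} and every $M>0$,
\[
\P\bigl(\|S-\bar S\one\|\le M,\ |\bar S|\ge A_bM\bigr)\le2^{1-r_b}.
\]
\end{lemma}

Fix a continuous $\psi:[0,\infty]\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty]$. By Lemma~\ref{l:flat}, $\G_b$ contains the \emph{flatness bets}
\begin{equation}\label{e:flatbet}
g_{b,M}(y)=\frac12+2^{r_b-2}\,\psi\Bigl(\frac{\|y-\bar y\one\|}{M}\Bigr)\,\psi\Bigl(\frac{A_bM}{|\bar y|}\Bigr).
\end{equation}

\subsection{The proposed FIBRE}

Let $\G$ consist of the constant bet $1$, the sign bets and, for every $b$, the mean bets with rational $\lambda$, the flatness bets with $M\in2^{\mathbb Z}$, and a countable uniformly dense subset of $\G_b$. Fix positive weights $w(g)$ that sum to one and do not depend on $n$. The constant bet gets weight $1/4$, and each of $1\pm2^{-k}\sgn y$ gets weight $2^{-k}/8$.

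Given a window $J$ of consecutive indices and a bet $g$ on $\R^b$, place $\lfloor|J|/(b+m)\rfloor$ blocks of $b$ indices in $J$. Start at the left end and leave $m$ indices between blocks. Let $G_{g,J}(y)$ be the product of the values of $g$ on these blocks of $y$, and put
\[
E_J(\theta)=\sum_{g\in\G}w(g)\,G_{g,J}(Y-\theta\one).
\]
For integers $t$ and $h\ge1$ define
\[
J_-=\{t-h+1,\dots,t\},\quad J_+=\{t+m+1,\dots,t+m+h\},\quad I(t,h)=[t-h+1-m,\;t+m+h].
\]
We use only pairs $(t,h)$ with $J_\pm\subseteq\{1,\dots,n\}$. The values of $B*f$ on $J_\pm$ depend only on $f$ restricted to $I(t,h)$. FIBRE at level $\alpha\in(0,1)$ reports $I(t,h)$ if
\begin{equation}\label{e:rule}
\inf_{\theta\in\R}E_{J_-}(\theta)\,E_{J_+}(\theta)\ge 2nh^2/\alpha .
\end{equation}
Its estimate $\widehat K$ is the largest number of pairwise disjoint reported intervals.

\begin{remark}
The dense subsets exist by separability, but we give no algorithm for listing them. They are needed only for Theorem~\ref{t:boundary}(i). Theorems~\ref{t:valid} and~\ref{t:short}(i), and the lower bounds on the rate in Theorem~\ref{t:limits}, use only the bets written down above.
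\end{remark}

\subsection{Comparison with Gaussian calibration}

For the median, D-MUSCLE \citep{MUSCLE} returns no change point exactly when, for some $\theta$,
\[
T(\theta)=\max_J\Bigl\{\sqrt{2L_J(\theta)}-\sqrt{2\log(en/|J|)}\Bigr\}\le q_\alpha .
\]
Here $L_J(\theta)$ is the log-likelihood ratio for the hypothesis that the indicators of $Z_i\le\theta$, $i\in J$, are fair coin flips. The maximum is over windows, omitting $O(m)$ samples at the boundary. The critical value $q_\alpha$ is the $(1-\alpha)$-quantile of $T(0)$ under filtered Gaussian white noise.

\begin{proposition}[Failure of Gaussian calibration]\label{p:fail}
Let $\rho$ be of kind (F), continuous on $\R$ and positive on $(0,m)$, with $m\ge2$. There is a bounded stationary noise in Model~\ref{model}, with the autocovariance of filtered white noise, such that for $f=0$ and every fixed $\alpha$, D-MUSCLE reports a change point with probability tending to one.
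\end{proposition}

The proof also shows that a valid critical value for $T$ is at least $(\sqrt m-1-o(1))\sqrt{2\log n}$. With such a value, only windows of length at least $(m-o(1))\log_2n$ can cause a rejection. Recalibrating the sign statistic therefore costs the full length of the filter.

\section{Statistical Properties}\label{s:theory}

The filter and $\alpha$ are fixed in all limits. The signal and the noise may depend on $n$.

\subsection{Control of false positives}

\begin{theorem}[Finite-sample guarantees]\label{t:valid}
Assume Model~\ref{model}.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, every reported interval contains a change point. In particular, $\P(\widehat K>K)\le\alpha$.
\item[(ii)] Let the noise have independent sources. Suppose that, for some $\theta^*\in\R$ and $\xi>0$, we have $\P(Y_i<\theta^*)\ge\frac12+\xi$ on one of the windows $J_\pm$ of $(t,h)$, and $\P(Y_i>\theta^*)\ge\frac12+\xi$ on the other. If $\lfloor h/(m+1)\rfloor\,\xi^2\ge16\log(4n/\alpha)$, then $I(t,h)$ is reported with probability at least $1-n^{-2}$.
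\end{itemize}
\end{theorem}

Part (ii) is the analogue of the quantile jump condition of \citet{MUSCLE}, and needs no identically distributed errors. We now turn to exact constants.

\subsection{The detection boundary}

A change at time $\tau$ is \emph{$\ell$-isolated} if, with $t=\lfloor\tau\rfloor$, the windows of $(t,\ell)$ lie in $\{1,\dots,n\}$ and the interior of $I(t,\ell)$ contains no other change. A \emph{reference noise} is a sequence
\[
\zeta_i=\int B(i-s)\,dL(s)+(\A X')_i ,
\]
where $L$ is a symmetric L\'evy process and the $X_i'$ are i.i.d., symmetric and independent of $L$. Either part may vanish. The sequence is stationary and $m$-dependent. Write $\zeta^{(b)}=(\zeta_1,\dots,\zeta_b)$ and define
\begin{equation}\label{e:rate}
\varphi_g(x)=\frac{\E\log g(\zeta^{(b)}+x\one)}{b+m},\qquad
D(x)=\sup_b\sup_{g\in\G_b}\varphi_g(x),\qquad
R(\Delta)=\inf_{\theta\in\R}\bigl\{D(-\theta)+D(\Delta-\theta)\bigr\}.
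\end{equation}
Thus $D(x)$ is the evidence per sample that bets can collect against a level that is wrong by $x$.

\begin{theorem}[Exact boundary]\label{t:boundary}
Fix a reference noise $\zeta$, numbers $\Delta\ne0$ and $c>0$, and a positive sequence $\delta_n\to0$. Put $\ell=\lceil c\log n\rceil$. Let $\mathcal C_n$ be the set of instances of Model~\ref{model} with an $\ell$-isolated change of size $\Delta$ such that, on each of its two windows $J$, the vector $e_J=(e_i)_{i\in J}$ can be coupled with $\zeta^{(\ell)}$ so that $\E\|e_J-\zeta^{(\ell)}\|_\infty\le\delta_n$.
\begin{itemize}
\item[(i)] If $cR(\Delta)>1$, FIBRE reports $I(t,\ell)$ with probability tending to one, uniformly over $\mathcal C_n$.
\item[(ii)] If $cR(\Delta)<1$, let $\phi_n$ be any tests with $\E\phi_n\le\alpha$ for all instances of Model~\ref{model} with constant $f$. Then $\limsup_n\inf_{\mathcal C_n}\E\phi_n\le\alpha$.
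\end{itemize}
\end{theorem}

Part (ii) also covers local error control. An estimator with overestimation rate at most $\alpha$, in the sense of \citet{MUSCLE}, reports a change under constant $f$ with probability at most $\alpha$.

\begin{theorem}[Large and small jumps]\label{t:limits}
Let $\zeta$ be a reference noise.
\begin{itemize}
\item[(i)] $R(\Delta)\le\kappa\log2$ for all $\Delta$, and $R(\Delta)\to\kappa\log2$ as $|\Delta|\to\infty$.
\item[(ii)] Suppose that $\zeta$ has finite variance and $\slr^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(\zeta_0,\zeta_k)>0$. Then $R(\Delta)\ge(1+o(1))\Delta^2/(4\slr^2)$ as $\Delta\to0$. Equality holds if $\zeta$ is Gaussian with an everywhere positive spectral density.
\end{itemize}
\end{theorem}

In the Gaussian case, the boundary for small jumps reads $|\Delta|\sqrt{\ell/2}\approx\slr\sqrt{2\log n}$. This is the sharp condition for independent Gaussian data with known variance $\slr^2$ \citep{JW}. Validity throughout Model~\ref{model} costs nothing to first order here.

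\subsection{The shortest detectable segments}

For large jumps, the noise near the change need not be stationary.

\begin{theorem}[Resolution limit]\label{t:short}
Assume Model~\ref{model} and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] There is $C=C(\rho,\eta)$ with the following property. Consider an $\ell$-isolated change of fixed size $\Delta\neq0$, with $\ell\ge(1+\eta)\kappa^{-1}\log_2n$. Suppose that the noise has independent sources and that $\P(|e_i|>|\Delta|/C)\le1/C$ on both windows. Then FIBRE reports $I(t,\ell)$ with probability tending to one.
\item[(ii)] For $\ell=\lceil(1-\eta)\kappa^{-1}\log_2n\rceil$, the conclusion of Theorem~\ref{t:boundary}(ii) holds for every $\Delta$ and every reference noise, including $\zeta=0$.
\end{itemize}
\end{theorem}

\begin{theorem}[The factor two]\label{t:kappa}
\leavevmode
\begin{itemize}
\item[(i)] If $B$ is continuous on $\R$ and $\sum_{i\in\mathbb Z}B(s+i)\ne0$ for all $s$, then $\kappa\le1/2$. This includes every filter (P).
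\item[(ii)] For a filter (P) with $\max_j|\operatorname{Im}\lambda_j|\le\pi/(2p-1)$, we have $r_b\ge b/2$ for all $b$. Hence $\kappa=1/2$.
\item[(iii)] For the moving average, with $\rho=1/m$ on $[0,m)$ and zero elsewhere, $\kappa=1/m$. In particular, $\kappa=1$ for $m=1$, the case of independent samples.
\end{itemize}
\end{theorem}

The condition in (ii) holds for real poles at any sampling rate, and for any all-pole filter once the sampling rate is high enough. For the four-pole Bessel filter, the largest imaginary part is about $1.26$ times the angular 3\,dB cut-off frequency. A cut-off of at most one twentieth of the sampling rate is therefore sufficient.

\section{Discussion}\label{s:disc}

For small jumps, the filter enters our bounds only through the long-run variance. For large jumps, it enters through the number of pulses needed to imitate a constant. For oversampled all-pole filters this is one pulse per two samples, although the signs of the noise can stay dependent for far longer. The additional evidence lies in the flatness of the data, which the sign transform discards.

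Our results describe first-order limits. The constant $C$ in Theorem~\ref{t:short} is large, and we make no claim about performance at the signal-to-noise ratios of actual recordings. Between its two limits we have no closed form for $R$. The lower bounds use least favourable noise away from the change, so shorter segments may be detectable when the whole record is well behaved. We also do not know whether the condition in Theorem~\ref{t:kappa}(ii) can be relaxed to $|\operatorname{Im}\lambda_j|<\pi$.

\appendix
\section{Proofs}

\subsection{Technical results}

\begin{proof}[Proof of Lemma~\ref{l:pulse}]
In case (F), (i) is clear, and (ii) holds because unit vectors are pulses. Consider case (P).

(i) The filter is a multiple of the convolution of the functions $e^{\lambda_ju}$, $u\ge0$. The operator $1-e^{\lambda_j}\mathsf S$ cuts the $j$th of them off at $u=1$. So $B$ is a multiple of the convolution of $p\ge2$ bounded functions on $[0,1]$, and is continuous. A real pole gives a positive factor. A pair $a\pm i\omega$ gives $e^{au}\sin(\omega\min\{u,2-u\})/\omega$, which is positive on $(0,2)$. Since $\int B=1$, we get $B>0$ on $(0,p)$. Read-out pulses occupy $p+1$ indices.

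(ii) For $u\in(0,1)$, the input pulse at time $j-u$ is supported on $\{j,\dots,j+p-1\}$. Its entries $(B(u+l))_{l=0}^{p-1}$ are a fixed invertible triangular transform of $(\rho(u+l))_{l=0}^{p-1}$. It suffices to show that the latter vectors span $\R^p$.

For $u>0$ we have $\rho(u)=\sum_\lambda\pi_\lambda(u)e^{\lambda u}$, summed over the distinct poles, where the polynomial $\pi_\lambda$ has degree exactly one less than the multiplicity of $\lambda$. If $\sum_{l<p}x_l\rho(u+l)$ vanishes on $(0,1)$, it vanishes for all $u>0$. Then each $e^\lambda$ is a root of $\sum_{l<p}x_lz^l$ with at least the multiplicity of $\lambda$. Distinct poles have distinct exponentials, so there are $p$ roots and $x=0$.

(iii) In both cases, (i) shows that no pulse meets two blocks separated by $m$ indices. Hence $r_{b+m+b'}\ge r_b+r_{b'}$, and Fekete's lemma gives the limit. The bounds $b/(m+1)\le r_b\le b$ follow from (i) and (ii).
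\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:flat}]
Write $d=r_b$ and $\gamma=\gamma_b$. We may assume $d\ge2$. Select pulses from the list one at a time, for as long as possible, so that each has distance greater than $M$ from the span of $\one$ and the pulses selected before. Let $k$ be the number selected.

Suppose first that $k\ge d-1$, and condition on the signs of the other pulses. Take two different sign patterns of the selected pulses, and look at the last selected pulse on which they differ. It shows that the difference of the two values of $S$ has distance greater than $2M$ from $\R\one$. So at most one pattern gives $\|S-\bar S\one\|\le M$, and the probability is at most $2^{-k}\le2^{1-d}$.

Now let $k\le d-2$, and let $V$ be the span of the selected pulses. As $\one\notin V$, every $y\in\R^b$ decomposes linearly as
\[
y=y_V+t(y)\one+r(y),\qquad y_V\in V,\quad r(y)\perp V+\R\one .
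\]
We have $\|v+t\one\|\ge\gamma|t|$ whenever $v$ is a sum of at most $d-1$ pulses. Applying this with $v=y_V$ and with $v=(v_j)_V-v_j$ gives
\[
\gamma|t(y)|\le\|y\|,\qquad \gamma|t(v_j)|\le\|r(v_j)\|\le M ,
\]
where the last inequality holds because the selection has stopped. On the event in the lemma it follows that
\[
\|r(S)\|\le M,\qquad \gamma|t(S)|\ge\gamma|\bar S|-M\ge4^d\sqrt b\,M .
\]

Put $s^2=\sum_j\|r(v_j)\|^2$. If $s\le2^d\sqrt b\,M$, Chebyshev's inequality for $t(S)$ bounds the probability by $4^{-d}$. Otherwise, some coordinate of $r(S)$ has standard deviation $s'>2^dM$, and its summands are bounded by $M$. The Berry--Esseen theorem, with constant $0.56$ \citep{Shev}, shows that this coordinate lies in $[-M,M]$ with probability at most $(\sqrt{2/\pi}+1.12)M/s'<2^{1-d}$.
\end{proof}

\begin{lemma}\label{l:product}
Take finitely many blocks, any two separated by at least $m$ indices. On each, evaluate $e$ with an element of some $\G_b$ or a sign bet. In Model~\ref{model}, the product of these values has expectation at most one.
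\end{lemma}

\begin{proof}
For a basic noise, condition on the absolute values of the sources. The blocks are then independent by Lemma~\ref{l:pulse}(i), and each is a sum as in \eqref{e:bet}. For continuous bets the product is bounded and continuous, so the bound passes to mixtures and weak limits. A sign bet is the bounded pointwise limit of the bets $1\pm2^{-k}\tanh(jy)\in\G_1$ as $j\to\infty$.
\end{proof}

Sums of independent noises from Model~\ref{model} belong to Model~\ref{model}. So does a reference noise whose sources are restricted to a bounded time interval. To see this, approximate its vector-valued integrand uniformly by simple functions with values in its range.

\begin{lemma}\label{l:lln}
Let $g\in\G_b$. The function $\varphi_g$ extends continuously to $[-\infty,\infty]$. If $|J|=\ell\to\infty$ and $e_J$ satisfies the coupling condition of Theorem~\ref{t:boundary}, then, uniformly over such noises,
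\[
\sup_{x\in\R}\bigl|\ell^{-1}\log G_{g,J}(e+x\one)-\varphi_g(x)\bigr|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
The function $\log g$ is bounded and uniformly continuous on $\R^b$, so we may replace $e_J$ by $\zeta^{(\ell)}$. The blocks are then i.i.d. For each $y$, the map $x\mapsto\log g(y+x\one)$ is continuous on the compact space $[-\infty,\infty]$. Dominated convergence and the uniform law of large numbers give the two claims.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:valid} and~\ref{t:limits}}

\begin{proof}[Proof of Theorem~\ref{t:valid}]
(i) If $f=\theta$ on $I(t,h)$, then $\E[E_{J_-}(\theta)E_{J_+}(\theta)]\le1$ by Lemma~\ref{l:product}. So $I(t,h)$ is reported with probability at most $\alpha/(2nh^2)$. Sum over $t$ and $h$.

(ii) Put $N=\lfloor h/(m+1)\rfloor$ and choose $\lambda=2^{-k}\in(\xi/2,\xi]$. Consider the window where $\P(Y_i<\theta^*)\ge\frac12+\xi$. For the $N$ indices used by the sign bets, let $V_i=1$ if $Y_i<\theta^*$ and $V_i=-1$ otherwise. These variables are independent with means at least $2\xi$. By Hoeffding's inequality, $\sum V_i\ge3N\xi/2$ except with probability $e^{-N\xi^2/8}$. In that case, for all $\theta\ge\theta^*$,
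\[
\sum\log\bigl(1-\lambda\sgn(Y_i-\theta)\bigr)\ge\lambda\sum V_i-N\lambda^2\ge N\xi^2/4 .
\]
Use the constant bet on the other window, and exchange the roles of the windows for $\theta\le\theta^*$. The left side of \eqref{e:rule} is then at least $(\xi/64)(4n/\alpha)^4$. This exceeds $2nh^2/\alpha$, since $h\le n$ and $\xi\ge1/n$. The failure probability is at most $2(\alpha/4n)^2\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}]
(i) Let $g\in\G_b$ and let $v_1,\dots,v_{r_b}$ be pulses. By Lemma~\ref{l:product},
\[
1\ge\E g\Bigl(\zeta^{(b)}+\sum_j\sigma_jv_j\Bigr)\ge2^{-r_b}\,\E g\Bigl(\zeta^{(b)}+\sum_jv_j\Bigr).
\]
Let $\sum_jv_j\to x\one$ and apply Jensen's inequality. This gives $D(x)\le\kappa\log2$. Without pulses, the same argument gives $D(0)=0$. Hence $R(\Delta)\le D(0)+D(\Delta)\le\kappa\log2$.

Conversely, for $g=g_{b,M}$ with $r_b\ge2$,
\[
\varphi_g(\pm\infty)\ge\frac{(r_b-2)\,\P(\|\zeta^{(b)}\|\le M/2)-1}{b+m}\,\log2 .
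\]
Letting $M\to\infty$ and then $b\to\infty$, we obtain
\begin{equation}\label{e:infty}
\sup_{b,M}\varphi_{g_{b,M}}(\pm\infty)\ge\kappa\log2 .
\end{equation}
By continuity of $\varphi_g$, it follows that $D(x)\to\kappa\log2$ as $|x|\to\infty$. The claim follows since $D\ge0$ and $\max\{|\theta|,|\Delta-\theta|\}\ge|\Delta|/2$.

(ii) Let $V_b$ be the variance of the mean of $\zeta^{(b)}$, so that $(b+m)V_b\to\slr^2$. The function $\log(1+\frac12\tanh2u)-u+u^2/2$ is $o(u^2)$ at zero and $O(u^2)$ globally. For the mean bet with $\lambda=x/V_b$, dominated convergence therefore gives
\[
\varphi_g(x)=(1+o(1))\frac{x^2}{2(b+m)V_b}\qquad(x\to0).
\]
This bet is monotone in $\bar y$, so the same lower bound holds for all larger shifts of the same sign. Thus, for every $\eta>0$ there is $x_0>0$ with $D(x)\ge(1-\eta)\min\{x^2,x_0^2\}/(2\slr^2)$ for all $x$. This yields the lower bound on $R$.

Now let $\zeta^{(b)}$ be Gaussian with covariance matrix $\Sigma_b$, and put $a_b=\one^\top\Sigma_b^{-1}\one$. The Kullback--Leibler divergence of $\zeta^{(b)}+x\one$ from $\zeta^{(b)}$ is $x^2a_b/2$. Since $\E g(\zeta^{(b)})\le1$, the variational formula for this divergence gives $\varphi_g(x)\le x^2a_b/(2(b+m))$. By $m$-dependence and data processing, $a_{b+m+b'}\ge a_b+a_{b'}$. So $\sup_ba_b/(b+m)=\lim_ba_b/b$.

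We have $\slr^2\one=\Sigma_b\one+z$ with $\|z\|=O(1)$, and $\|\Sigma_b^{-1}\|=O(1)$ because the spectral density is positive. Hence $\slr^2\sqrt{a_b}=(\one^\top\Sigma_b\one)^{1/2}+O(1)$, and $a_b/b\to\slr^{-2}$. Therefore $D(x)\le x^2/(2\slr^2)$. Take $\theta=\Delta/2$ in \eqref{e:rate}.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:boundary} and~\ref{t:short}}

\begin{proof}[Proof of Theorem~\ref{t:boundary}(i)]
We may assume that the two levels are $0$ and $\Delta$. Choose $R'$ with $1/c<R'<R(\Delta)$. For every $\theta\in[-\infty,\infty]$ there are continuous bets $g,g'\in\G$ with
\[
\varphi_g(-\theta)+\varphi_{g'}(\Delta-\theta)>R' .
\]
For finite $\theta$ this follows from \eqref{e:rate} and density. For $\theta=\pm\infty$ it follows from \eqref{e:infty} and Theorem~\ref{t:limits}(i). By continuity and compactness, finitely many pairs $(g,g')$ suffice for all $\theta$. Their weights do not depend on $n$. By Lemma~\ref{l:lln}, the logarithm of the left side of \eqref{e:rule} is at least $\ell(R'-o_{\P}(1))$. That of the right side is $(1+o(1))\log n$, and $cR'>1$.
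\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:boundary}(ii)]
\emph{Step 1: a least favourable law on one window.}
Fix $x\in\R$ and let $Q$ be the law of $\zeta^{(\ell)}+x\one$. Let $\mathcal K_0$ be the set of finite mixtures of laws of sums $\sum_j\sigma_jv_j$ on $\R^\ell$. Its weak closure $\mathcal K$ among the probability measures on $\Omega_\ell$ is compact and convex. Recall that
\[
\KL(Q\|P)=\sup_{u\in C(\Omega_\ell)}\Bigl\{\int u\,dQ+1-\int e^u\,dP\Bigr\}.
\]
The expression in braces is continuous and affine in $P$, and continuous and concave in $u$. By the minimax theorem \citep{Sion}, the minimum over $P\in\mathcal K$ and the supremum over $u$ can be exchanged. For fixed $u$, put $a=\max_{P\in\mathcal K}\int e^udP$. Then $e^u/a\in\G_\ell$, and
\[
\int u\,dQ+1-a\le\int\log(e^u/a)\,dQ\le(\ell+m)D(x).
\]
So there is $P^*\in\mathcal K$ with $\KL(Q\|P^*)\le(\ell+m)D(x)<\infty$.

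\emph{Step 2: smoothing.}
By Lemma~\ref{l:pulse}(ii), some pulses supported in the window form a basis of $\R^\ell$. Give them small independent centred Gaussian amplitudes. The sum has a density $\mathsf n$, and we make its expected maximum norm at most $\delta_n$. Put $\mathsf q=Q*\mathsf n$ and $\mathsf p^*=(P^*|_{\R^\ell})*\mathsf n$. Both are positive, and $\mathsf p^*$ has mass at most one.

Let $U$ have density $\mathsf q$, and put $\Lambda=\log(\mathsf q/\mathsf p^*)(U)$. By data processing, $\E\Lambda\le(\ell+m)D(x)$. Choose $P_k\in\mathcal K_0$ converging to $P^*$. The densities $\mathsf p_k=P_k*\mathsf n$ converge pointwise to $\mathsf p^*$, because translates of $\mathsf n$ extend continuously by zero to $\Omega_\ell$.

\emph{Step 3: concentration of the likelihood ratio.}
Let $G=G_{g,\{1,\dots,\ell\}}$ for a fixed $g\in\G_b$. Lemma~\ref{l:product} gives $\int G\mathsf p_k\le1$. By Fatou's lemma, $\E[G(U)e^{-\Lambda}]=\int G\mathsf p^*\le1$, and so
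\[
\P\bigl(\Lambda\le\log G(U)-z\bigr)\le e^{-z},\qquad z>0 .
\]
Take $z=\sqrt\ell$, apply Lemma~\ref{l:lln}, and choose $g$ nearly optimal. This shows $\P(\Lambda/\ell\le D(x)-\eta)\to0$ for every $\eta>0$. The choice $g=1$ shows that the negative part of $\Lambda$ has expectation at most one. Together these facts give $\E(D(x)-\Lambda/\ell)_+\to0$. The upper bound on $\E\Lambda$ now forces $\Lambda/\ell\to D(x)$ in $L^1$. Taking $\mathsf p=\mathsf p_k$ with $k=k(n)$ large enough, we obtain
\begin{equation}\label{e:aep}
\ell^{-1}\log(\mathsf q/\mathsf p)(U)\to D(x)\quad\text{in probability}.
\end{equation}

\emph{Step 4: the whole record.}
Choose $\theta$ such that $x_-=-\theta$ and $x_+=\Delta-\theta$ satisfy $c(D(x_-)+D(x_+))<1$. Let $\mathsf q_\pm,\mathsf p_\pm$ be the densities constructed for $x_\pm$. Put
\[
N=\lfloor(n-m)/(2\ell+2m)\rfloor,\qquad t_j=(2j-1)(\ell+m),\quad j=1,\dots,N .
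\]
The $2N$ windows of the pairs $(t_j,\ell)$ are separated from each other, and from both ends of the record, by gaps of at least $m$ indices.

Under $H_0$, let $f=0$. Give every left window noise with density $\mathsf p_-$ and every right window noise with density $\mathsf p_+$, independently, using only pulses that meet the window.

Under $H_j$, let $f=x_-$ on the part of $I(t_j,\ell)$ before $t_j$, let $f=x_+$ on the rest of this interval, and let $f=0$ elsewhere. On each window of the $j$th pair, replace the noise by an independent copy of the reference noise, keeping only the sources that meet the window, plus the small Gaussian noise of Step~2. The data on these two windows then have densities $\mathsf q_\pm$. All other windows are as under $H_0$, since neither signal nor noise spreads by more than $m$ indices.

Under all hypotheses, add to each gap a basis of pulses supported in that gap, with independent $\mathcal N(0,W^2)$ amplitudes. For fixed $n$ and $W\to\infty$, any fixed shift of this Gaussian vector becomes negligible in total variation. We can therefore choose $W$ so that, up to $1/n$ in total variation, the data in the gaps are independent of the windows and have the same law under all hypotheses. In case (P), the construction gives $Z_i=0$ for $i\le0$, so $Z$ is a function of $Y$. All hypotheses belong to Model~\ref{model}, and $H_1,\dots,H_N\in\mathcal C_n$.

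\emph{Step 5: indistinguishability.}
On the windows, the likelihood ratios $\mathcal L_j$ of $H_j$ to $H_0$ are i.i.d.\ under $H_0$. By \eqref{e:aep} and $\log N\sim\log n$, there is $\eta>0$ with $\P_j(\mathcal L_j>N^{1-\eta})\to0$. Let $\mathcal L_j'$ equal $\mathcal L_j$ if $\mathcal L_j\le N^{1-\eta}$, and zero otherwise. Then $\E_0(\mathcal L_j-\mathcal L_j')\to0$, and the average of the $\mathcal L_j'$ has variance at most $N^{-\eta}$ under $H_0$. Hence $\E_0|N^{-1}\sum_j\mathcal L_j-1|\to0$, which gives $N^{-1}\sum_j\E_j\phi_n\le\alpha+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:short}]
Part (ii) follows from Theorems~\ref{t:boundary}(ii) and~\ref{t:limits}(i). For (i), choose $b$ and $\delta\in(0,1/2)$ with
\[
\kappa':=\frac{(1-2\delta)(r_b-2)-1}{b+m}>\frac{\kappa}{1+\eta}.
\]
Put $C=\max\{b/\delta,\,32A_b\sqrt b\}$, and choose $M\in2^{\mathbb Z}$ with $|\Delta|/(16A_b)<M\le|\Delta|/(8A_b)$. Call a block quiet if its noise has norm at most $M/2$. The blocks are independent, and each is quiet with probability at least $1-\delta$. With probability tending to one, a fraction of at least $1-2\delta$ of the blocks in each window is quiet.

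For any $\theta$, the level on one of the windows differs from $\theta$ by at least $|\Delta|/2\ge4A_bM$. Since $A_b\ge1$, both factors $\psi$ in \eqref{e:flatbet} equal one on the quiet blocks of that window. On its other blocks, $g_{b,M}\ge1/2$. Use the constant bet on the other window. The binary logarithm of the left side of \eqref{e:rule} is then at least $\kappa'\ell-O(1)$. For large $n$ this exceeds $\log_2(2n\ell^2/\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:kappa}}

For (i), the function $H(s)=\sum_jB(s+2j)$ is continuous with period two. The difference $H(s)-H(s+1)$ changes sign under $s\mapsto s+1$, so it vanishes at some $s_0$. Then $\sum_jB(i+s_0+2j)=H(s_0)$ for all integers $i$, and $2H(s_0)=\sum_iB(s_0+i)\ne0$. Only $b/2+O(1)$ of these pulses meet $\{1,\dots,b\}$, so $\kappa\le1/2$. Filters (P) satisfy the hypothesis by Lemma~\ref{l:pulse}(i).

For (iii), every pulse covers at most $m$ indices, and $\lceil b/m\rceil$ pulses suffice.

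For (ii) we need a form of Rolle's theorem. Put $\Pi(z)=\prod_j(z-\lambda_j)$, and let $\partial$ denote differentiation.

\begin{lemma}\label{l:rolle}
Assume $\max_j|\operatorname{Im}\lambda_j|\le\pi/(2p-1)$. Let $u$ be real with a locally Lipschitz $(p-1)$th derivative. Suppose that $u$ has strictly alternating signs at $t_1<\dots<t_N$, where $N>p$ and $t_{i+p}-t_i\le2p-1$ for all $i\le N-p$. Then any version of $\Pi(\partial)u$ has strictly alternating signs at $N-p$ increasing points of $[t_1,t_N]$. The first of these signs is $(-1)^p\sgn u(t_1)$.
\end{lemma}

\begin{proof}
Apply the real linear and quadratic factors of $\Pi(\partial)$ one at a time. We show that after factors of total degree $k$, the current function $v$ alternates at $N-k$ points, the $i$th of which lies in $[t_i,t_{i+k}]$, and that the first sign is $(-1)^k\sgn u(t_1)$.

For a linear factor, $(\partial-a)v=e^{at}(e^{-at}v)'$. Between two consecutive points, this has the sign of $v$ at the right point on a set of positive measure.

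For a quadratic factor, $((\partial-a)^2+\omega^2)v=e^{at}(\tilde v''+\omega^2\tilde v)$ with $\tilde v=e^{-at}v$ and $\omega>0$. Around each point except the first and the last, take the maximal interval $(z,z+d)$ on which $\tilde v\ne0$. These intervals are disjoint. Each lies strictly between the two neighbouring points, so $d<2p-1\le\pi/\omega$. Integration by parts gives
\[
\int_z^{z+d}(\tilde v''+\omega^2\tilde v)\sin\frac{\pi(t-z)}d\,dt=\Bigl(\omega^2-\frac{\pi^2}{d^2}\Bigr)\int_z^{z+d}\tilde v\,\sin\frac{\pi(t-z)}d\,dt .
\]
So the new function has the sign opposite to $v$ on a subset of $(z,z+d)$ of positive measure.

In both cases, choosing one point from each such set completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kappa}(ii)]
The functions $B(i-\cdot)$, $i=1,\dots,b$, are linearly independent on $[1-p,b]$, because their supports have different right endpoints. So the map $h\mapsto((B*h)(i))_{i=1}^b$ takes the bounded measurable functions on $[1-p,b]$ onto $\R^b$. It takes $h=1$ to $\one$. Hence there is an open neighbourhood $\mathcal U$ of $\one$, each point of which is the image of some $h$ with values in $[1/2,3/2]$.

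Let $y\in\mathcal U$ be a sum of $k_1$ input pulses and $k_2$ read-out pulses. It suffices to show that $b\le2(k_1+k_2)$. Write
\[
y=B*\mu+\A x\quad\text{on }\{1,\dots,b\},
\]
where $\mu$ is a signed measure with at most $k_1$ atoms and $x\in\R^{\{1-p,\dots,b\}}$ has at most $k_2$ nonzero entries. Let $\mathcal Z$ be the set of indices where $x$ vanishes, so that $|\mathcal Z|\ge b+p-k_2$.

\emph{Step 1: cutting $\mathcal Z$ into pieces.}
Go through $\mathcal Z$ in increasing order. Start a new piece whenever the next point exceeds one of the last $p$ points of the current piece by at least $2p$. Every piece then satisfies the spacing condition of Lemma~\ref{l:rolle}. Between the two points that cause a cut there are at least $2p-1$ integers, of which at most $p-1$ lie in $\mathcal Z$. So at least $p$ nonzero entries of $x$ lie between the first points of consecutive pieces. There are therefore at most $1+k_2/p$ pieces.

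\emph{Step 2: an oscillating function.}
Let $z$ vanish outside $\mathcal Z$ and alternate between $\pm1$ on each piece, beginning with $(-1)^{p+1}$. For small $\eta>0$ we have $y+\eta\A z\in\mathcal U$. Choose a corresponding $h$ with values in $[1/2,3/2]$. Then
\[
\A\bigl(\rho*(h-\mu)-x-\eta z\bigr)=0\quad\text{on }\{1,\dots,b\}.
\]
Since distinct poles have distinct exponentials, the kernel of $\A$ consists of the sampled solutions of $\Pi(\partial)u_0=0$. So, for one such real solution, $\rho*(h-\mu)-u_0$ equals $\eta z$ on $\mathcal Z$.

Spread each atom of $\mu$ uniformly over a short interval, and call the resulting function $\tilde\mu$. The filter $\rho$ is continuous. If the intervals are short enough, $u=\rho*(h-\tilde\mu)-u_0$ therefore still has the signs of $z$ on $\mathcal Z$. We may also assume that the intervals are disjoint and shorter than one, and that $h-\tilde\mu$ has constant sign on each. Now
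\[
\Pi(\partial)u=\Pi(0)\,(h-\tilde\mu),\qquad\Pi(0)>0 .
\]
On $[1-p,b]$, this function is positive outside the at most $k_1$ short intervals.

\emph{Step 3: counting.}
Consider a piece with $N$ points whose convex hull meets $k$ short intervals. If $N>p$, Lemma~\ref{l:rolle} gives $N-p$ points of alternation of $h-\tilde\mu$ in the hull, beginning with a negative sign. The negative points lie in different short intervals. Hence $N\le2k+p$, which is also true if $N\le p$. No short interval meets two hulls. Summing over the pieces gives
\[
b+p-k_2\le2k_1+p\,(1+k_2/p),
\]
that is, $b\le2(k_1+k_2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:fail}}

Let $U$ be uniform on $(0,m)$ and independent of the signs $(\sigma_j)_{j\in\mathbb Z}$. Put
\[
\varepsilon_i=\sqrt m\sum_{j\in\mathbb Z}\sigma_j\,\rho(i-U-mj).
\]
This noise is bounded and stationary, with autocovariance $\int\rho(s)\rho(s+k)\,ds$ at lag $k$. On the record, it is a basic noise given $U$. Its signs are independent coin flips, each repeated $m$ times.

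For fixed $\eta>0$, with probability tending to one, the middle half of the record contains a positive and a negative run of length at least $(1-\eta)m\log_2n$. For every $\theta$, one of these two runs $J$ has $L_J(\theta)=|J|\log2$. Hence
\begin{equation}\label{e:Tlow}
\inf_\theta T(\theta)\ge(\sqrt m-1-o_{\P}(1))\sqrt{2\log n}.
\end{equation}

It remains to bound $q_\alpha$. The correlation matrix of filtered white noise has nonnegative entries, and its row sums are at most
\[
\nu=\int_0^1\Bigl(\sum_{i=0}^{m-1}\rho(s+i)\Bigr)^2ds\Big/\int\rho^2 .
\]
We have $1\le\nu<m$ by the Cauchy--Schwarz inequality, which is strict because $\rho(0)=0<\rho(1)$.

We use Theorem~1 of \citet{CDP}: if jointly Gaussian standard normal variables $N_i$ have a correlation matrix of norm at most $\nu$, then $\E\prod_iu_i(N_i)\le\prod_i(\E u_i(N_i)^\nu)^{1/\nu}$ for all measurable $u_i\ge0$. Under Gaussian noise, $S_J=\sum_{i\in J}\sgn Z_i$ therefore satisfies $\E e^{\lambda S_J}\le\cosh(\nu\lambda)^{|J|/\nu}$. Chernoff's bound gives, for $L_J=L_J(0)$,
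\begin{equation}\label{e:tail}
\P(L_J\ge x)\le2e^{-x/\nu}.
\end{equation}

All remaining statements hold with probability tending to one, by union bounds in \eqref{e:tail}. Windows with $|J|\le\log^4n$ satisfy $L_J\le(\nu+o(1))\log n$. They contribute at most $(\sqrt\nu-1+o(1))\sqrt{2\log n}$ to $T(0)$.

All windows satisfy $S_J^2/|J|\le2L_J\le6\nu\log n$. For $|J|>\log^4n$ this implies $\sqrt{2L_J}=(1+o(1))|S_J|/\sqrt{|J|}$. If moreover $2^k\le|J|<2^{k+1}$, shrink $J$ to the grid of mesh $\lfloor2^k/\log^2n\rfloor$. By the same bound, the two discarded ends change $S_J/\sqrt{|J|}$ by $o(1)$. There are $O(n2^{-k}\log^4n)$ shrunken windows for each $k$. Consequently,
\[
\sqrt{2L_J}\le\sqrt{2\nu\log(en/|J|)}+o(\sqrt{\log n})
\]
uniformly over these windows.

Thus $q_\alpha\le(\sqrt\nu-1+o(1))\sqrt{2\log n}$. Since $\nu<m$, comparison with \eqref{e:Tlow} proves the proposition.\qed

\end{document}
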